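# Phantom Haplotypes - Worst-Case Convergence Rates of the Relaxed Likelihood

Claude

*Autonomous unpublished manuscript*

## Abstract

Halperin and Hazan replaced the likelihood of unphased genotypes by a semidefinite relaxation, and showed that its optimum converges to the true haplotype frequencies. We determine how fast it converges, and what is lost by relaxing. We consider $n$ error-free genotypes on a fixed number $m$ of SNPs, sampled under Hardy-Weinberg equilibrium. The error is the expected squared Hellinger distance to the haplotype distribution, in the worst case over populations.

Let $\ell$ be the piecewise linear interpolation of $\log_2$ between the powers of two, and let $\alpha_m=\frac12+\frac1{2+2\ell(m)}$. We show that the best possible error is $\Theta(n^{-\alpha_m})$, and that maximum likelihood attains it. For $m\ge2$, the frequencies given by the relaxed likelihood have error $\Theta(n^{-\alpha_{2m}})$. In the exponent, *relaxing the likelihood costs exactly as much as doubling the number of SNPs*. The loss comes from haplotypes that are absent from the population, and it persists for every tighter convex relaxation. A rounding procedure based on linear programming removes it.

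The upper bounds rest on an inequality for dividing by a multilinear polynomial with nonnegative coefficients. The lower bounds use a binary tree of haplotypes.

## 1 Introduction

An individual carries two haplotypes in each genomic region. Genotyping reports the two alleles at each single nucleotide polymorphism (SNP), but not how the alleles are divided between the haplotypes. The haplotype frequencies of a population must therefore be inferred from ambiguous data. The ambiguity matters most for a rare haplotype, since the genotypes of its carriers may also be explained by pairs of more common ones.

The standard approach is to maximize the likelihood under Hardy-Weinberg equilibrium, usually by the EM algorithm [2]. Its accuracy has been studied through asymptotic variances at a fixed population [5, 10], by simulation [3], and by comparison with molecular haplotyping, where rare haplotypes proved harder to estimate [7]. Worst-case rates are known for the related problem of population recovery [6], in which binary strings are observed through a known channel. In a genotype, the noise is a second sample from the unknown distribution itself.

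Halperin and Hazan [4] showed that a general matrix form of the likelihood problem is NP-hard. Their method HAPLOFREQ replaces the rank-one matrix of haplotype pair probabilities by a nonnegative positive semidefinite matrix, which makes the problem convex. Their Lemma 5 shows that the relaxed optimum is consistent, but gives no rate. The argument uses only individuals who are homozygous at every site, and such individuals reveal haplotypes down to a frequency of about $n^{-1/2}$. Phased data reveal them down to $n^{-1}$. We ask where the relaxed likelihood lies between these limits, and whether it does as well as the likelihood that it replaces.

Two SNPs already show that the answer can be neither limit. Suppose that $11$ is common, that $10$ and $01$ have frequency $t$, and that $00$ has a much smaller frequency $s$. Most carriers of $00$ are double heterozygotes. So are the individuals of type $10/01$, whose number fluctuates by about $t\sqrt n$. The carriers stand out only if $ns$ exceeds $t\sqrt n$. Alternatively, $00$ is exposed when it is paired with $10$ or $01$, which happens about $nst$ times. For $t=n^{-1/4}$, both routes require $s$ to be of order $n^{-3/4}$.

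We find the exact exponent for every $m$, for both likelihoods. We use the squared Hellinger distance, a bounded counterpart of the chi-square distance used in [4]. It charges about $s$ for missing or inventing a haplotype of frequency $s$. The worst-case error is of order $n^{-\alpha}$, with $\alpha$ as follows.

| Number of SNPs | 2 | 3 | 4 | 8 | 16 |
|---|---|---|---|---|---|
| Best possible; maximum likelihood; rounded relaxation | 3/4 | 7/10 | 2/3 | 5/8 | 3/5 |
| Relaxed likelihood | 2/3 | 9/14 | 5/8 | 3/5 | 7/12 |

We are not aware of an earlier determination of either row. The gap arises because a convex relaxation contains mixtures of populations. It can explain a chance excess of heterozygotes by a *phantom* haplotype, placed in a small subpopulation that lacks the haplotypes which would expose it.

Our results concern the programs over all $2^m$ haplotypes, without the preliminary filtering used in the experiments of [4]. The constants depend on $m$, and the worst population depends on $n$. For a fixed population in which all haplotypes are present, both likelihoods have error $O(1/n)$.

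## 2 Estimating Rare Haplotype Frequencies

We identify a *haplotype* $x\in\{0,1\}^m$ with a subset of $[m]$. The *genotype* of a pair $(x,y)$ is the vector sum $x+y\in\{0,1,2\}^m$, so in our notation $1$ marks a heterozygous site. For vectors $a,b$ and a matrix $Q$ indexed by haplotypes, let

$$(a*b)(g)=\sum_{x+y=g}a_xb_y,\qquad \nu_Q(g)=\sum_{x+y=g}Q_{xy}.$$

Each sum has at most $2^m$ terms. A population with haplotype distribution $p$ has genotype distribution $\nu_p=p*p=\nu_{pp^T}$, and we are given $n$ independent samples from $\nu_p$. The Hellinger distance between nonnegative vectors is defined by $H^2(a,b)=\sum_i(\sqrt{a_i}-\sqrt{b_i})^2$. We write $a\lesssim b$ if $a\le C^mb$ for an absolute constant $C$.

**Definition 1** *Let $\mathcal K$ be a set of nonnegative matrices, each with entries summing to $1$. A **near-maximizer** over $\mathcal K$ is a matrix $\hat Q\in\mathcal K$ whose log-likelihood $\sum_{i=1}^n\ln\nu_{\hat Q}(g_i)$ on the sample $g_1,\dots,g_n$ is within $1$ of the supremum over $\mathcal K$. A distribution $\hat p$ is a **maximum likelihood estimate** if $\hat p\hat p^T$ is a near-maximizer over $\{pp^T: p\text{ is a distribution}\}$.*

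**Definition 2** *Let $\ell:[0,\infty)\to\mathbb R$ satisfy $\ell(0)=-2$ and $\ell(2^i)=i$ for $i=0,1,2,\dots$, and be linear between these points. Let*

$$\theta=\frac1{2+\ell(m)},\qquad \alpha_m=\frac12+\frac1{2+2\ell(m)}.$$

Note that $\theta\le\frac12$, that $2\alpha_m=1/(1-\theta)$, and that $2\alpha_{2m}=1+\theta$. Elementary properties of $\ell$ and $H$ are collected in Appendix A.

### 2.1 The Rate of Maximum Likelihood

**Theorem 1** *For all $m$, $n$ and $p$, a maximum likelihood estimate satisfies $\mathbb E\,H^2(\hat p,p)\lesssim n^{-\alpha_m}$.*

We first recall the standard fact that a near-maximizer estimates the *genotype* distribution well. We then show how errors pass from genotypes to haplotypes.

**Lemma 1** *Let $Q\in\mathcal K$, and suppose that the empirical genotype distribution $\hat\nu$ is supported within the support of $\nu_Q$. Let $\chi^2=\sum_{\nu_Q(g)>0}(\hat\nu(g)-\nu_Q(g))^2/\nu_Q(g)$. Then every near-maximizer over $\mathcal K$ satisfies*

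$$H^2(\nu_{\hat Q},\nu_Q)\le4\chi^2+2/n.$$

*If the sample is drawn from $\nu_Q$, then $\mathbb E\chi^2\le3^m/n$.*

**Proof:** By Claim 5, $H^2(\hat\nu,\nu_Q)\le KL(\hat\nu\|\nu_Q)\le\chi^2$. By the definition of $\hat Q$,

$$H^2(\hat\nu,\nu_{\hat Q})\le KL(\hat\nu\|\nu_{\hat Q})\le KL(\hat\nu\|\nu_Q)+1/n.$$

The triangle inequality gives the first statement. For the second, each term of $\chi^2$ has expectation at most $1/n$. □

The next lemma is the main step. In the language of generating functions, it recovers a multilinear polynomial $d$ from its product with $r$, and says that a coefficient is recovered more accurately where $r$ is small. The parameter $\tau$ is needed only for the relaxation.

**Lemma 2** *Let $r$ be a haplotype distribution, let $\eta,\tau\ge0$, and let $w_x=r_x+\tau$. Suppose that a real vector $d$ satisfies $|d_x|\le\eta$ for every $x$, and*

$$|(r*d)(g)|\le\eta\max_{x+y=g}\sqrt{w_xw_y}\quad\text{for every }g.$$

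*Then $|d_h|\lesssim\eta\,w_h^{\theta}$ for every haplotype $h$.*

**Proof:** By scaling, continuity in $\tau$ and renaming alleles, we may assume that $\eta=1$, $\tau>0$ and $h=\emptyset$. Let

$$\lambda=\big(2(8m)^mw_\emptyset\big)^{-\theta}.$$

Since $\theta\le1/(1+\log_2m)$, we have $1/\lambda\le16^mw_\emptyset^\theta$. It therefore suffices to show that $|d_\emptyset|\le4/\lambda$. This is immediate if $\lambda<2$, so assume that $\lambda\ge2$.

We first choose a partner for $\emptyset$ which is frequent, but has no subsets that are too frequent. Let $S$ maximize

$$\mathrm{score}(V)=w_V\,\lambda^{-\ell(|V|)}(4m)^{-|V|}.$$

Some $V$ has $w_V\ge2^{-m}$, and its score is at least $(8m)^{-m}\lambda^{-\ell(m)}=2\lambda^2w_\emptyset=2\,\mathrm{score}(\emptyset)$. Hence $j=|S|\ge1$. Also, $w_S\ge\mathrm{score}(S)\ge\lambda^2w_\emptyset\ge4\tau$, so $r_S\ge\frac34w_S$. By the choice of $S$,

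$$w_V\le w_S\,\lambda^{\ell(|V|)-\ell(j)}(4m)^{|V|-j}\quad\text{for all }V\subseteq S.\tag{1}$$

Let $\Lambda_u=\lambda^{\ell(j+u)-\ell(j)-1}$. We prove by downward induction on $u=|U|$ that

$$|d_U|\le4\Lambda_u\quad\text{for all }U\subseteq S.$$

Since $\Lambda_0=1/\lambda$, this proves the lemma. The base case $U=S$ holds since $\Lambda_j=1$.

Let $U\subsetneq S$, and consider the genotype $g=U+S$. The pairs with sum $g$ are $(U\cup T,S\setminus T)$ for $T\subseteq S\setminus U$. Thus

$$r_Sd_U=(r*d)(g)-\sum_{\emptyset\ne T\subseteq S\setminus U}d_{U\cup T}\,r_{S\setminus T}.\tag{2}$$

Every such pair $(x,y)$ has $|x|+|y|=j+u$. By Claim 4, $\ell(|x|)+\ell(|y|)\le2\ell(j+u)-2$. So (1) gives $\sqrt{w_xw_y}\le w_S\Lambda_u$, and therefore $|(r*d)(g)|\le w_S\Lambda_u$.

For $|T|=k\ge1$, the induction hypothesis and (1) give

$$|d_{U\cup T}|\,r_{S\setminus T}\le4\Lambda_{u+k}\,w_S\,\lambda^{\ell(j-k)-\ell(j)}(4m)^{-k}\le4\Lambda_uw_S(4m)^{-k}.$$

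The last step uses $\ell(j+u+k)-\ell(j+u)\le\ell(j)-\ell(j-k)$, which follows from concavity. There are at most $m^k$ sets $T$ of size $k$. Substituting in (2),

$$|d_U|\le\frac{w_S}{r_S}\Lambda_u\Big(1+4\sum_{k\ge1}4^{-k}\Big)\le\frac43\cdot\frac73\,\Lambda_u\le4\Lambda_u.\qquad\square$$

**Lemma 3** *Any two haplotype distributions satisfy $H^2(p,q)\lesssim H(\nu_p,\nu_q)^{2\alpha_m}$.*

**Proof:** Let $\delta=H(\nu_p,\nu_q)$, $r=(p+q)/2$ and $d=q-p$. Since $\nu_p(2x)=p_x^2$ and $\nu_q(2x)=q_x^2$, we have $|d_x|\le\delta$. Since $2\,r*d=\nu_q-\nu_p$ and $\nu_p,\nu_q\le4\nu_r$,

$$2|(r*d)(g)|\le\delta\Big(\sqrt{\nu_p(g)}+\sqrt{\nu_q(g)}\Big)\lesssim\delta\max_{x+y=g}\sqrt{r_xr_y}.$$

Lemma 2 with $\tau=0$ gives $|d_h|\lesssim\delta r_h^\theta$. Hence, whenever $r_h>0$,

$$(\sqrt{q_h}-\sqrt{p_h})^2\le\min\Big(2r_h,\frac{d_h^2}{2r_h}\Big)\lesssim\min\big(r_h,\ \delta^2r_h^{2\theta-1}\big)\le\delta^{1/(1-\theta)}.$$

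In the last step we use the first term if $r_h\le\delta^{1/(1-\theta)}$, and the second term otherwise. Summing over $h$ proves the lemma. □

**Proof:** [Theorem 1] By Lemma 1, $\mathbb E\,H^2(\nu_{\hat p},\nu_p)\lesssim1/n$. Apply Lemma 3 and Jensen's inequality, noting that $\alpha_m\le1$. □

## 3 Estimating Frequencies from the Relaxed Likelihood

**Definition 3** *Let $\mathcal Q$ be the set of symmetric positive semidefinite matrices whose entries are nonnegative and sum to $1$. A **convex relaxation** is a convex set $\mathcal K\subseteq\mathcal Q$ which contains $pp^T$ for every distribution $p$. The **frequencies** of $Q\in\mathcal Q$ are its row sums $q_x=\sum_yQ_{xy}$.*

The relaxation of [4] is $\mathcal K=\mathcal Q$, and an $\varepsilon$-approximate solution in the sense of that paper is a near-maximizer when $\varepsilon\le1$. The tightest convex relaxation is the set of all mixtures of Hardy-Weinberg populations.

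### 3.1 The Rate of the Relaxed Likelihood

**Theorem 2 (Main)** *Let $q$ be the frequencies of a near-maximizer over a convex relaxation.*

1. *For all $m$, $n$ and $p$, we have $\mathbb E\|q-p\|_1^2\lesssim1/n$ and $\mathbb E\,H^2(q,p)\lesssim n^{-\alpha_{2m}}$.*
2. *For every $m\ge2$ there is $c_m>0$ such that, for all sufficiently large $n$, some population $p$ has $\mathbb E\,H^2(q,p)\ge c_mn^{-\alpha_{2m}}$.*

We prove the first part here and the second in Section 4.2. We start with a quantitative version of Lemma 5 of [4].

**Lemma 4** *Let $Q\in\mathcal Q$ have frequencies $q$, and let $p$ be a distribution with $|\sqrt{Q_{xx}}-p_x|\le\delta$ for all $x$. Then for all $x,y$,*

$$|q_x-p_x|\lesssim\delta,\qquad|Q_{xy}-q_xq_y|\lesssim\delta\sqrt{(p_x+\delta)(p_y+\delta)}.$$

*The hypothesis holds in particular for $\delta=H(\nu_Q,\nu_p)$.*

**Proof:** Write $Q_{xy}=\langle v_x,v_y\rangle$. Then $e=\sum_xv_x$ is a unit vector, and $q_x=\langle v_x,e\rangle\le\|v_x\|$. The numbers $\|v_x\|-q_x$ are nonnegative, and their sum is $\sum_x(\|v_x\|-p_x)\le2^m\delta$. So each of them is at most $2^m\delta$, which gives the first bound.

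The matrix $Q-qq^T$ is the Gram matrix of the vectors $v_x-q_xe$, and

$$\|v_x-q_xe\|^2=(\|v_x\|-q_x)(\|v_x\|+q_x)\le2^{m+1}\delta(p_x+\delta).$$

The second bound follows by Cauchy-Schwarz. The last statement holds because $\nu_Q(2x)=Q_{xx}$. □

**Proof:** [Theorem 2, part 1] Let $\hat Q$ be the near-maximizer and let $\delta=H(\nu_{\hat Q},\nu_p)\le\sqrt2$. By Lemma 1, $\mathbb E\delta^2\lesssim1/n$. Let $r=(p+q)/2$ and $d=q-p$. Lemma 4 gives $|d_x|\lesssim\delta$, which proves the bound on $\|q-p\|_1$.

Next, write

$$2\,r*d=(\nu_{\hat Q}-\nu_p)-(\nu_{\hat Q}-\nu_q).$$

At a genotype $g$, the first difference is at most $\delta(2\sqrt{\nu_p(g)}+\delta)$ in absolute value. The second is bounded by Lemma 4. As $p\le2r$, we obtain

$$|(r*d)(g)|\lesssim\delta\max_{x+y=g}\sqrt{(r_x+\delta)(r_y+\delta)}.$$

Lemma 2 with $\tau=\delta$ now gives $|d_h|\lesssim\delta(r_h+\delta)^\theta\lesssim\delta(p_h+\delta)^\theta$.

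If $p_h\le\delta$, then $(\sqrt{q_h}-\sqrt{p_h})^2\le|d_h|\lesssim\delta^{1+\theta}$. Otherwise,

$$(\sqrt{q_h}-\sqrt{p_h})^2\le d_h^2/p_h\lesssim\delta^2p_h^{2\theta-1}\le\delta^{1+2\theta}\lesssim\delta^{1+\theta}.$$

Thus $H^2(q,p)\lesssim\delta^{2\alpha_{2m}}$, and Jensen's inequality completes the proof. □

### 3.2 A Rounding Algorithm with the Optimal Rate

By Lemma 3, any *rank-one* matrix that fits the genotype distribution to within $O(n^{-1/2})$ has the rate of maximum likelihood. We find such a matrix by linearizing the map $p\mapsto p*p$ at the relaxed solution. This is a constrained form of the classical one-step estimator (see [9, Section 5.7]).

Given $Q\in\mathcal Q$ with frequencies $q$, let $LP(z)$ be the problem of finding a distribution $p'$ such that

1. $|p'_x-q_x|\le z$ for every haplotype $x$;
2. $|2(q*p')(g)-\nu_q(g)-\nu_Q(g)|\le z\sqrt{\nu_Q(g)}+z^2$ for every genotype $g$.

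This is a linear program with $2^m$ variables and $O(3^m)$ constraints, so its size is polynomial in that of the relaxation.

```
Procedure Round(Q, n)
  z ← 1/√n
  while LP(z) is infeasible do
      z ← 2z
  return a solution p' of LP(z)
```

**Theorem 3** *The procedure* Round *solves at most $1+\lceil\frac12\log_2n\rceil$ linear programs. If $Q$ is a near-maximizer over a convex relaxation, then for all $m$, $n$ and $p$ its output satisfies $\mathbb E\,H^2(p',p)\lesssim n^{-\alpha_m}$.*

**Proof:** For $z\ge1$ the vector $q$ is feasible, which bounds the number of iterations. Let $\delta=H(\nu_Q,\nu_p)$. For every distribution $a$,

$$2\,q*a-\nu_q=\nu_a-(a-q)*(a-q).\tag{3}$$

By Lemma 4, $|p_x-q_x|\lesssim\delta$, and hence $|((p-q)*(p-q))(g)|\lesssim\delta^2$. In addition, $|\nu_p(g)-\nu_Q(g)|\le2\delta\sqrt{\nu_Q(g)}+\delta^2$. By (3), the true distribution $p$ is feasible once $z\ge C^m\delta$ for a suitable absolute constant $C$. So the final value of $z$ satisfies $z\lesssim\delta+n^{-1/2}$.

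Applying (3) to the output gives

$$|\nu_{p'}(g)-\nu_Q(g)|\le z\sqrt{\nu_Q(g)}+(2^m+1)z^2.$$

By Claim 5, treating the cases $\nu_Q(g)\ge z^2$ and $\nu_Q(g)<z^2$ separately, $|\sqrt{\nu_{p'}(g)}-\sqrt{\nu_Q(g)}|\lesssim z$. Therefore $H(\nu_{p'},\nu_p)\lesssim\delta+n^{-1/2}$. The theorem follows from Lemmas 1 and 3 and Jensen's inequality. □

## 4 Lower Bounds

Both lower bounds use the same family of haplotypes. Start with the root $R=[m]$, and repeatedly split each set $v$ with $|v|\ge2$ into two children of sizes $\lfloor|v|/2\rfloor$ and $\lceil|v|/2\rceil$. Let $\mathcal T$ be the resulting tree of $2m-1$ sets. Its leaves are the singletons, and $\emptyset\notin\mathcal T$. By Claim 4, the children $v',v''$ of an internal node $v$ satisfy

$$\ell(|v'|)+\ell(|v''|)=2\ell(|v|)-2.\tag{4}$$

The genotype $\emptyset+v$ equals $v'+v''$. So a carrier of $\emptyset$ is masked whenever its other haplotype is an internal node.

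### 4.1 A Lower Bound for All Estimators

**Theorem 4** *For all $m$ and $n$ and every estimator $\hat p$, some population $p$ has $\mathbb E\,H^2(\hat p,p)\ge n^{-\alpha_m}/(640m)$.*

We use Le Cam's two-point method [8], which reduces the problem to a modulus of continuity, as in [1]. The following claim shows that the exponent in Lemma 3 is best possible.

**Claim 1** *For every $0<s\le\frac12$ there are distributions $p,p'$ with $p_\emptyset=0$, $p'_\emptyset=s$ and $H^2(\nu_p,\nu_{p'})\le10m\,s^{1/\alpha_m}$.*

**Proof:** Let $\lambda=s^{-\theta}$ and $\xi=s^{1/\alpha_m}$, so that $\xi=s^2\lambda^2=s\lambda^{-\ell(m)}$. Let $p_v=\lambda^{\ell(|v|)-\ell(m)}/Z$ for $v\in\mathcal T$ and $p_x=0$ otherwise, where $Z\ge1$ normalizes $p$. Let $p'$ be $(1-s)p$ with mass $s$ added at $\emptyset$.

The vector $\nu_{p'}$ is obtained from $(1-s)^2\nu_p$ by adding $s^2$ at the genotype $\emptyset+\emptyset$, and $2s(1-s)p_v$ at $\emptyset+v$ for each $v\in\mathcal T$. We bound the contributions to $H^2(\nu_{p'},(1-s)^2\nu_p)$ using Claim 5.

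- The genotype $\emptyset+\emptyset$ contributes $s^2\le\xi$.
- A leaf contributes at most $2s\lambda^{-\ell(m)}=2\xi$.
- For an internal node, (4) gives $\nu_p(\emptyset+v)\ge2p_{v'}p_{v''}=2p_v^2/\lambda^2$. So it contributes at most $2s^2\lambda^2=2\xi$.

The total is at most $4m\xi$. Since $H^2((1-s)^2\nu_p,\nu_p)=s^2\le\xi$, the claim follows from the triangle inequality. □

**Proof:** [Theorem 4] Take $s=(40mn)^{-\alpha_m}$ in Claim 1. By Claim 5, the two distributions of the sample are at total variation distance at most $\frac12$. On the other hand, $H^2(p,p')\ge s$. So under one of the two populations, the estimator has squared Hellinger error at least $s/4$ with probability at least $\frac14$. □

**Corollary 1** *Fix $m$ and a haplotype $h$. The number of genotypes needed to distinguish $p_h=0$ from $p_h\ge s$, with error probability at most $\frac15$ whatever the other frequencies are, is $\Theta(s^{-1/\alpha_m})$ as $s\to0$.*

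**Proof:** The lower bound follows from Claim 1 in the same way. For the upper bound, test whether a maximum likelihood estimate has $\hat p_h\ge s/4$. An error implies $H^2(\hat p,p)\ge s/4$, so Theorem 1 and Markov's inequality apply. □

### 4.2 Phantom Haplotypes

The next theorem implies the second part of Theorem 2, since $H^2(q,p)\ge q_\emptyset\ge\hat Q_{\emptyset R}$ when $p_\emptyset=0$.

**Theorem 5** *For every $m\ge2$ there is $c>0$ such that, for all sufficiently large $n$, some population $p$ with $p_\emptyset=0$ has the following property. With probability at least $c$, every near-maximizer $\hat Q$ over every convex relaxation satisfies $\hat Q_{\emptyset R}\ge\frac14n^{-\alpha_{2m}}$.*

We construct a mixture $Q$ that contains the haplotype $\emptyset$. We show that a sample from $p$ has a constant probability of looking like a sample from $Q$. We then show that every solution which fits such a sample contains $\emptyset$ as well.

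Let $\varepsilon\in(0,1)$ be a constant, to be chosen depending on $m$. In this subsection, the constants in $O(\cdot)$ depend on $m$ but not on $\varepsilon$ or $n$, and $n$ is sufficiently large in terms of $m$ and $\varepsilon$. Let

$$\delta=n^{-1/2},\qquad\lambda=\delta^{-\theta},\qquad\sigma=\delta/\lambda=n^{-\alpha_{2m}}.$$

**The population.** Let $p$ be supported on $\mathcal T$, with

$$p_R=1/Z,\qquad p_v=\varepsilon\lambda^{\ell(|v|)-\ell(m)}/Z\quad(v\ne R),$$

where $Z$ normalizes $p$. As $n\to\infty$ we have $\lambda\to\infty$, $\delta\lambda\to0$ and $Z\to1$. Each leaf has frequency $t=\varepsilon\delta\lambda^2/Z$. Thus

$$\delta\le t\le1/\lambda,\qquad t^2/\lambda^2\le\delta t\le\sigma.$$

Let $\mathbf 0$ and $\mathbf 1$ be the all-zero and the all-heterozygous genotypes, and let $A,B$ be the children of $R$. The only pair in $\mathcal T$ with sum $\mathbf 1$ is $\{A,B\}$. By (4),

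$$\nu_p(\mathbf 1)=2p_Ap_B=2\Big(\frac{\varepsilon}{\lambda Z}\Big)^2,\qquad\nu_p(\emptyset+v)\ge\frac{2p_v^2}{\lambda^2}\quad\text{for internal }v\ne R.\tag{5}$$

**The mixture.** Assign the vector $(\sigma,\delta)$ to $\emptyset$, the vector $(t,-t/\lambda)$ to every leaf, the vector $(p_v,0)$ to every internal node $v$, and zero to all other haplotypes. The first two vectors are orthogonal. The Gram matrix is $pp^T+F$, where the nonzero entries of $F$ are

$$F_{\emptyset\emptyset}=\sigma^2+\delta^2,\qquad F_{\emptyset v}=F_{v\emptyset}=\sigma p_v\ \ (v\text{ internal}),\qquad F_{uv}=t^2/\lambda^2\ \ (u,v\text{ leaves}).$$

The entries of the Gram matrix sum to $W=1+O(\delta)$. Let $Q=(pp^T+F)/W$.

In the orthonormal basis given by the first two vectors, all the assigned vectors have nonnegative coordinates. Hence $Q=aa^T+bb^T$ with $a,b\ge0$. So $Q$ is a mixture of two Hardy-Weinberg populations, and it lies in every convex relaxation.

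We have $\nu_Q-\nu_p=(\nu_F-(W-1)\nu_p)/W$. By (5), the entry $F_{\emptyset v}$ is at most $\delta\sqrt{\nu_p(\emptyset+v)}$ for internal $v\ne R$. For leaves, $F_{uv}\le\delta t\le\delta\sqrt{\nu_p(u+v)}$. Finally, $2\sigma/Z\le\nu_F(\mathbf 1)\le4\sigma$, while $(W-1)\nu_p(\mathbf 1)=O(\sigma/\lambda)$. It follows that

$$\begin{aligned}
&\nu_Q(\mathbf 0)\le2/n,\\
&|\nu_Q(g)-\nu_p(g)|=O\big(\delta\sqrt{\nu_p(g)}\big)\quad\text{for }g\ne\mathbf 0,\mathbf 1,\\
&\sigma\le\nu_Q(\mathbf 1)-\nu_p(\mathbf 1)\le4\sigma.
\end{aligned}\tag{6}$$

**Claim 2** *For a sample from $\nu_p$, with probability at least $e^{-O(1/\varepsilon^2)}$, every near-maximizer over every convex relaxation satisfies $H(\nu_{\hat Q},\nu_Q)=O(\delta)$.*

**Proof:** Let $\mathcal E$ be the event that $\mathbf 0$ is not sampled and that the statistic $\chi^2$ of Lemma 1, computed with respect to $\nu_Q$, is at most $20\cdot3^m/n$. The support of $\nu_p$ is contained in that of $\nu_Q$, so Lemma 1 gives the required bound on $\mathcal E$.

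For a sample from $\nu_Q$, Markov's inequality and (6) give

$$\Pr\nolimits_Q[\mathcal E]\ge(1-2/n)^n-\tfrac1{20}\ge\tfrac1{20}.$$

By (6), $\mathbf 0$ is the only genotype that is possible under $\nu_Q$ but not under $\nu_p$. We may therefore apply Cauchy-Schwarz to the likelihood ratio on $\mathcal E$:

$$\Pr\nolimits_Q[\mathcal E]^2\le\Pr\nolimits_p[\mathcal E]\Big(\sum_{\nu_p(g)>0}\frac{\nu_Q(g)^2}{\nu_p(g)}\Big)^n\le\Pr\nolimits_p[\mathcal E]\Big(1+\sum_{\nu_p(g)>0}\frac{(\nu_Q(g)-\nu_p(g))^2}{\nu_p(g)}\Big)^n.$$

By (5) and (6), the last sum is $O(1/(\varepsilon^2n))$. □

**Claim 3** *If $\hat Q\in\mathcal Q$ and $H(\nu_{\hat Q},\nu_Q)=O(\delta)$, then $2\hat Q_{\emptyset R}\ge\sigma-O(\varepsilon\sigma)$.*

**Proof:** By (6),

$$\Big|\sqrt{\nu_{\hat Q}(g)}-\sqrt{\nu_p(g)}\Big|=O(\delta)\quad\text{for all }g\ne\mathbf 1.\tag{7}$$

In particular, $\sqrt{\hat Q_{xx}}=p_x+O(\delta)$ for every $x$. Since $\sigma\lambda^2\to0$, we also have $\nu_Q(\mathbf 1)=O(\varepsilon^2/\lambda^2)$. Hence

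$$\sum_x\hat Q_{x,R\setminus x}=\nu_{\hat Q}(\mathbf 1)\ge\nu_Q(\mathbf 1)-O\Big(\delta\sqrt{\nu_Q(\mathbf 1)}\Big)\ge2p_Ap_B+\sigma-O(\varepsilon\sigma).\tag{8}$$

We show that only the pair $\{\emptyset,R\}$ can account for the excess $\sigma$.

First consider a complementary pair $\{x,y\}$ other than $\{\emptyset,R\}$ and $\{A,B\}$. One of its members, say $x$, is outside $\mathcal T$, so $p_x=0$. The other is either outside $\mathcal T$ or a proper descendant of $A$ or $B$. In the latter case $|y|\le\lceil m/4\rceil\le m/2$. In both cases $p_y\le\varepsilon/\lambda$. Since $\hat Q$ is positive semidefinite,

$$\hat Q_{xy}\le\sqrt{\hat Q_{xx}\hat Q_{yy}}=O\big(\delta(\varepsilon/\lambda+\delta)\big)=O(\varepsilon\sigma).$$

Now consider $\{A,B\}$. Let $q$ be the frequencies of $\hat Q$. All frequencies $p_v$ on $\mathcal T$ are at least $\delta$, so Lemma 4 gives $q_R=p_R+O(\delta)$ and

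$$\hat Q_{uv}=q_uq_v+O(\delta\sqrt{p_up_v})\quad\text{for }u,v\in\mathcal T.\tag{9}$$

Both haplotypes of a pair with sum $A+R$ contain $A$, and the only such sets in $\mathcal T$ are $A$ and $R$. So $\nu_p(A+R)=2p_Ap_R$, and (7) gives

$$\hat Q_{AR}\le\tfrac12\nu_{\hat Q}(A+R)\le p_Ap_R+O(\delta\sqrt{p_A}).$$

As $p_R\ge\frac12$, it follows from (9) that $q_A\le p_A+O(\delta\sqrt{p_A})$. The same holds for $B$. Using (9) once more,

$$\hat Q_{AB}\le p_Ap_B+O(\delta\sqrt{p_Ap_B})=p_Ap_B+O(\varepsilon\sigma).$$

Subtracting these bounds from (8) proves the claim. □

**Proof:** [Theorem 5] Choose $\varepsilon$ so small that the error term in Claim 3 is at most $\sigma/2$, and apply Claim 2. □

Two other natural ways of reading frequencies from $\hat Q$ produce the same phantom. For the square roots of the diagonal, $\sqrt{\hat Q_{\emptyset\emptyset}}\ge\hat Q_{\emptyset R}$, because $\hat Q_{RR}\le1$. For the nonnegative unit leading eigenvector $f$, we have $f_\emptyset\ge\hat Q_{\emptyset R}f_R$, because its eigenvalue is at most $1$. Here $f_R\to1$, since $\hat Q_{RR}\to1$. Normalizing either vector to a distribution loses a factor of at most $2^m$.

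### 4.3 A note on missing data

Suppose that each site of each genotype is erased independently with a fixed probability $\mu<1$. The likelihood with missing data used in [4] is then the likelihood of the observations, up to a factor that does not depend on $Q$. Lemma 1 holds for the distributions of the observations, with $4^m$ in place of $3^m$. Erasure cannot increase a squared Hellinger distance. It also preserves at least a fraction $(1-\mu)^m$ of it, since that is the probability that nothing is erased.

Theorems 1–5 therefore hold with the same exponents, and with constants that also depend on $\mu$. In Claim 2, we compute $\chi^2$ from the observations and change measure on the complete genotypes together with the erasure pattern. The likelihood ratio is unchanged.

## A Useful facts

**Claim 4** *The function $\ell$ is strictly increasing and concave. It satisfies $\ell(2z)=\ell(z)+1$ for $z\ge\frac12$, and $\ell(m)\ge\log_2m-1$. For nonnegative integers $a,b$ with $a+b\ge1$,*

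$$\ell(a)+\ell(b)\le2\ell(a+b)-2,$$

*with equality if $|a-b|\le1$.*

**Proof:** The successive slopes are $2,1,\frac12,\frac14,\dots$. Since $\ell(\frac12)=-1$, the identity $\ell(2z)=\ell(z)+1$ holds at $z=\frac12,1,2,4,\dots$, and both sides are linear in between. Also, $\ell(m)\ge\lfloor\log_2m\rfloor$. Concavity gives $\ell(a)+\ell(b)\le2\ell(\frac{a+b}2)=2\ell(a+b)-2$. Equality holds for $|a-b|\le1$ because $\ell$ is linear between consecutive integers. □

**Claim 5** *Let $a,b\ge0$ and $e=|\sqrt a-\sqrt b|$. Then $e^2\le|a-b|\le e(2\sqrt b+e)$, and $e^2\le(a-b)^2/b$ if $b>0$. For distributions $\nu,\nu'$ we have $H^2(\nu,\nu')\le KL(\nu\|\nu')\le\chi^2(\nu\|\nu')$, and the total variation distance between their $n$-fold products is at most $\sqrt n\,H(\nu,\nu')$.*

**Proof:** The first statements follow from $|a-b|=e(\sqrt a+\sqrt b)$. The others are standard; see [8, Section 2.4]. □
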